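\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Element-wise Convergence of Subspace Iteration\\ for Non-normal and Defective Matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao determined the asymptotic behavior of every entry of the basis computed by subspace iteration when the eigenvalues have distinct moduli and, for the Rayleigh--Ritz variant, the matrix is normal. We remove normality and weaken the spectral assumption. With the Rayleigh--Ritz procedure, we give the leading term of every entry of the eigen and Schur Ritz vectors, with an entry-specific error bound. This holds for any matrix whose \(m\) wanted eigenvalues are simple, any non-deficient initial block, and any polynomial filter that damps the unwanted part sufficiently. For plain powers, with the wanted eigenvalues strictly dominant, we obtain the exact exponential rate of each entry for almost every initial block; for Schur vectors, finitely many values of each wanted eigenvalue are excluded. For distinct moduli, the rate \(|\lambda_{m+1}^2/(\lambda_i\lambda_j)|\) of the normal case is generically replaced by \(|\lambda_{m+1}/\lambda_{\min\{i,j\}}|\) for Schur vectors, and we characterize the matrices that keep the faster rate. Without the Rayleigh--Ritz procedure, we obtain explicit asymptotics of every entry, under a condition on the minors of the initial block, for nonsingular matrices with one Jordan block per eigenvalue whose distinct eigenvalues have distinct moduli. Inside a Jordan block the entries decay as \(k^{-|i-j|}\), with coefficients independent of the initial block.
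\end{abstract}

\section{Introduction}

Subspace iteration approximates a dominant invariant subspace of \(A\in\F^{n\times n}\), where \(\F=\mathbb R\) or \(\mathbb C\), by multiplying a block \(Y\in\F^{n\times m}\) repeatedly by \(A\). Its two standard forms \cite{saad} return different bases of the same space \(\spn(A^kY)\).

\begin{algorithm}[H]
\caption{Iteration without the Rayleigh--Ritz procedure}
\begin{algorithmic}[1]
\State Let \(Q_0\) be a Q-factor of \(Y\).
\State For \(k\ge1\), let \(Q_k\) be a Q-factor of \(AQ_{k-1}\).
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Iteration with the Rayleigh--Ritz procedure}
\begin{algorithmic}[1]
\State Compute an orthonormal basis \(Q_k\) of \(\spn(A^kY)\).
\State Compute the eigenvectors, or the ordered Schur vectors, \(U_k\) of \(Q_k^*AQ_k\).
\State Return the eigen or Schur Ritz vectors \(Z_k=Q_kU_k\).
\end{algorithmic}
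\end{algorithm}

Write \(A=VTV^*\) with \(V\) unitary and \(T\) (block) upper triangular. Replacing \((A,Y)\) by \((T,X)\), with \(X=V^*Y\), multiplies all iterates by \(V^*\). We therefore state everything for \(T\). Under suitable hypotheses, the moduli of the entries of \(Q_k\) and of the Schur Ritz vectors tend to \(\delta_{ij}\). How fast does each entry approach its limit?

The classical answers concern subspaces and whole vectors. Theorem~7.3.1 of \cite{gvl} bounds the distance to the dominant subspace. Theorems~14.4.1--14.4.2 of \cite{parlettbook} and Theorem~5.2 of \cite{saad} attach the rate \(|\lambda_{m+1}/\lambda_j|\) to the \(j\)-th eigenvector, and Stewart \cite{stewart} obtains that rate for Schur Ritz vectors of non-Hermitian matrices. Jia and Stewart \cite{js} give normwise results for general trial spaces. For symmetric matrices, \cite{cbd} gives bounds in the \(\ell_{2\to\infty}\) norm.

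The closest work is that of Zhao \cite{zhao}, who assumes \(|\lambda_1|>\dots>|\lambda_n|>0\) and a generic \(X\). For triangular \(T\), Zhao shows that \(|Q_k(i,j)|\) is asymptotic to an explicit multiple of \(|\lambda_{\max\{i,j\}}/\lambda_{\min\{i,j\}}|^k\). For \emph{diagonal} \(T\), the same paper finds the asymptotics of \(Z_k\), including the rate \(|\lambda_{m+1}^2/(\lambda_i\lambda_j)|\) for distinct \(i,j\le m\). A revised version adds phases and an application to the QR algorithm.

For defective matrices, convergence of the unshifted QR and LR algorithms is classical; see Parlett \cite{parlett68} and Ferreira and Parlett \cite{fp}. Our use of minors in Section~\ref{s:plain} follows that tradition, and the passage through an LU factor tending to the identity is Wilkinson's \cite[Chapter~8]{wilkinson}. What we add there is the order and coefficient of each entry of the basis.

Our contributions are the following.
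\begin{itemize}
\item Theorem~\ref{t:plain} extends Zhao's formulas for \(Q_k\) to nonsingular matrices with one Jordan block per eigenvalue, provided distinct eigenvalues have distinct moduli.
\item Theorems~\ref{t:eig} and~\ref{t:schur} give element-wise formulas for the Ritz vectors whenever the wanted eigenvalues are simple. The unwanted part is arbitrary, and the error bounds are uniform over all sufficiently strong polynomial filters.
\item For plain powers and strictly dominant wanted eigenvalues, Theorems~\ref{t:eigrate} and~\ref{t:schurrate} give the exact rate of every entry for almost every \(X\). The Schur version excludes finitely many values of each wanted eigenvalue, and some exclusion is necessary.
\item For distinct moduli, Corollaries~\ref{c:eig} and~\ref{c:schur} give explicit coefficients, which reduce to Zhao's when \(T\) is diagonal. Corollary~\ref{c:crit} characterizes the matrices that keep the rates of the diagonal case.
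\end{itemize}

Section~\ref{s:plain} treats Algorithm~1. Sections~\ref{s:eig} and~\ref{s:schur} treat the eigen and Schur versions of Algorithm~2, and Section~\ref{s:concl} summarizes. Two lemmas are proved in the appendices. We write \([n]=\{1,\dots,n\}\), and \(\|\cdot\|\) is the 2-norm.

\section{Subspace iteration without the Rayleigh--Ritz procedure}\label{s:plain}

Here \(T\in\F^{n\times n}\) is upper triangular, \(\lambda_i:=T(i,i)\), and
\begin{equation}\label{e:class}
|\lambda_1|\ge\dots\ge|\lambda_n|>0,\qquad
|\lambda_i|=|\lambda_{i+1}|\ \Longrightarrow\ \lambda_i=\lambda_{i+1}\text{ and }T(i,i+1)\ne0 .
\end{equation}
These are the ordered Schur forms of the nonsingular matrices with one Jordan block per eigenvalue whose distinct eigenvalues have distinct moduli.

Write \(i\sim j\) if \(\lambda_i=\lambda_j\), and call the equivalence classes \emph{blocks}. Let \(\{i^-,\dots,i^+\}\) be the block of \(i\), and put
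\[
a_i:=i-i^-,\qquad b_i:=i^+-i,\qquad
\tau_i:=\prod_{c=i^-}^{i-1}\frac{T(c,c+1)}{\lambda_i},\qquad
g_i:=\frac{\lambda_i^k\,k^{b_i}}{b_i!\,\tau_i}.
\]
Let \(J\) be the block diagonal part of \(T\). Solving Sylvester equations gives \(T=WJW^{-1}\), with \(W\) upper triangular with identity diagonal blocks. Let \(P\) be the permutation matrix that reverses each block. For \(i>j\), define
\[
\begin{aligned}
p_{ij}&:=\binom{a_i}{a_j}\frac{g_i}{g_j},& q_{ij}&:=(-1)^{i-j}p_{ij},&&i\sim j,\\
p_{ij}&:=\frac{(-k)^{a_j}}{a_j!}\,\frac{g_i}{g_j},& q_{ij}&:=\frac{a_i!\,k^{b_j}(-k)^{a_j-a_i}}{a_j!\,b_j!}\,\frac{g_i}{g_j},&&i\not\sim j.
\end{aligned}
\]

\begin{theorem}\label{t:plain}
Assume \eqref{e:class}. Let \(X\in\F^{n\times m}\), \(m\le n\), and suppose that \(\hat X:=P\diag(\tau_i)W^{-1}X\) has nonzero leading principal minors. Write \(\hat X=LU\), with \(L\in\F^{n\times m}\) unit lower triangular and \(U\) upper triangular, and put \(L':=L(1:m,:)^{-1}\). For large \(k\), there is a Q-factor \(Q_k\) of \(T^kX\) such that
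\begin{align*}
Q_k(i,j)&=p_{ij}\cdot\begin{cases}1+O(1/k),&i\sim j,\\ L(i^-,j)+O(1/k),&i\not\sim j,\end{cases}&&j\le m,\ j<i\le n,\\
\overline{Q_k(j,i)}&=q_{ij}\cdot\begin{cases}1+O(1/k),&i\sim j,\\ L'(i,j^+)+O(1/k),&i\not\sim j,\end{cases}&&j<i\le m.
\end{align*}
Moreover, \(1-|Q_k(j,j)|=(\tfrac12+o(1))\sum_{i\ne j}|Q_k(i,j)|^2\).
\end{theorem}

If all blocks have size one, then \(p_{ij}=q_{ij}=(\lambda_i/\lambda_j)^k\), and we recover the formulas of \cite{zhao}. Inside a block, substituting the definition of \(g_i\) gives the following.

\begin{corollary}
Under the assumptions of Theorem~\ref{t:plain}, let \(j<i\) and \(i\sim j\). Then \(|Q_k(i,j)|\) (if \(j\le m\)) and \(|Q_k(j,i)|\) (if \(i\le m\)) both equal
\[
\binom{a_i}{a_j}\frac{b_j!}{b_i!}\prod_{c=j}^{i-1}\frac{|\lambda_j|}{k\,|T(c,c+1)|}\,\bigl(1+O(1/k)\bigr).
\]
The leading term does not depend on \(X\).
\end{corollary}

\subsection{Minors of \(T^kX\)}

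To prove the theorem we may assume \(m=n\). Indeed, appending the last \(n-m\) columns of \(I_n\) to \(\hat X\) preserves the hypothesis and does not alter the first \(m\) columns of the L- and Q-factors.

For \(I\subseteq[n]\), let \(I^\uparrow\) be the set that has as many elements as \(I\) in each block and occupies the first positions of that block. Put
\[
\omega(I):=\prod_{i\in I}g_i\prod_{\substack{i,i'\in I\\ i<i',\ i\sim i'}}\frac{i'-i}{-k},\qquad
\Delta_k(I):=\det (T^kX)(I,1:|I|).
\]

\begin{lemma}\label{l:minors}
\(\Delta_k(I)=\omega(I)\bigl(\det\hat X(I^\uparrow,1:|I|)+O(1/k)\bigr)\).
\end{lemma}
\begin{proof}
See Appendix~\ref{a:minors}.
\end{proof}

\subsection{LU factorization of \(T^kX\)}

Since \([j]^\uparrow=[j]\), the matrix \(T^kX\) has an LU factorization for large \(k\). Its unit lower triangular factor \(L_k\) satisfies, for \(i>j\),
\begin{equation}\label{e:LU}
L_k(i,j)=\frac{\Delta_k([j-1]\cup\{i\})}{\Delta_k([j])},\qquad
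L_k^{-1}(i,j)=(-1)^{i+j}\frac{\Delta_k([i]\setminus\{j\})}{\Delta_k([i-1])}.
\end{equation}
The same identities express \(L\) and \(L^{-1}\) through minors of \(\hat X\). By definition, \(\omega([j])=\omega([j-1])\,g_j\,a_j!\,(-k)^{-a_j}\).

If \(i\sim j\), then \(([j-1]\cup\{i\})^\uparrow=[j]\), \(([i]\setminus\{j\})^\uparrow=[i-1]\), and
\[
\frac{\omega([j-1]\cup\{i\})}{\omega([j-1])}=\frac{g_i\,a_i!}{(i-j)!\,(-k)^{a_j}},\qquad
\frac{\omega([i])}{\omega([i]\setminus\{j\})}=\frac{g_j\,a_j!\,(i-j)!}{(-k)^{a_i}}.
\]
If \(i\not\sim j\), the two sets are \([j-1]\cup\{i^-\}\) and \([i]\setminus\{j^+\}\), and the two quotients are \(g_i\) and \(g_j\,a_j!\,b_j!\,(-k)^{-a_j-b_j}\). Inserting these values and Lemma~\ref{l:minors} into \eqref{e:LU} shows that the two formulas of the theorem hold with \(L_k(i,j)\) in place of \(Q_k(i,j)\) and \(L_k^{-1}(i,j)\) in place of \(\overline{Q_k(j,i)}\).

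\subsection{Completion of the proof}

For \(i\sim j\), both \(|p_{ij}|\) and \(|q_{ij}|\) are of exact order \(k^{j-i}\). For \(i\not\sim j\), their exact orders are
\[
k^{b_i+a_j-b_j}|\lambda_i/\lambda_j|^k\qquad\text{and}\qquad k^{b_i-a_i+a_j}|\lambda_i/\lambda_j|^k .
\]
Hence \(L_k=I+O(1/k)\). Also \(p_{il}=O(|p_{ij}|)\) for \(l\le j<i\), and \(q_{rj}=O(|q_{ij}|)\) for \(j<i\le r\).

Let \(L_k=Q_kR_k\) be the QR factorization in which \(R_k\) has positive diagonal. Then \(Q_k\) is a Q-factor of \(T^kX\), and \(R_k=I+O(1/k)\). From \(Q_k=L_kR_k^{-1}\) and \(Q_k^*=R_kL_k^{-1}\), we obtain
\begin{align*}
Q_k(i,j)&=L_k(i,j)+O(1/k)\sum_{l\le j}|L_k(i,l)|=L_k(i,j)+O(|p_{ij}|/k),\\
\overline{Q_k(j,i)}&=L_k^{-1}(i,j)+O(1/k)\sum_{r\ge i}|L_k^{-1}(r,j)|=L_k^{-1}(i,j)+O(|q_{ij}|/k).
\end{align*}
The diagonal formula follows from \(\|Q_k(:,j)\|=1\) and \(Q_k\to I\). \qed

\section{Subspace iteration with the Rayleigh--Ritz procedure I}\label{s:eig}

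This section concerns Ritz values and eigen Ritz vectors. Here and in Section~\ref{s:schur}, \(n>m\) and
\[
T=\begin{bmatrix}T_1&T_{12}\\0&T_2\end{bmatrix}\in\F^{n\times n}.
\]
The block \(T_1\) is upper triangular with distinct diagonal entries \(\lambda_1,\dots,\lambda_m\), none of which is an eigenvalue of \(T_2\). Otherwise \(T_2\) is arbitrary. Coordinates belonging to the second block keep their indices \(m+1,\dots,n\). We split vectors as \(x=(x^{(1)},x^{(2)})\), and write \(T_2-z\) for \(T_2-zI\).

Write \(T_1=W_1\Lambda_1W_1^{-1}\), with \(\Lambda_1=\diag(\lambda_1,\dots,\lambda_m)\) and \(W_1\) unit upper triangular. Define \(M=[M_1\ M_2]\in\F^{m\times n}\) and \(\Gamma\) by
\begin{equation}\label{e:M}
M_1:=W_1^{-1},\qquad M_2(i,:)(\lambda_i-T_2)=M_1(i,:)T_{12},\qquad \Gamma:=M_1M_1^*.
\end{equation}
Then \(MT=\Lambda_1M\), so \(M(i,:)x\) is the component of \(x\) along the \(i\)-th eigenvector. We call \(X\in\F^{n\times m}\) \emph{admissible} if \(MX\) is invertible, and then put \(S:=X(m+1:n,:)(MX)^{-1}\).

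Let \(f\) be a polynomial over \(\F\) with \(d_j:=f(\lambda_j)\ne0\) for all \(j\in[m]\). Algorithm~2 is the case \(f(z)=z^k\). Put
\[
D:=\diag(d_j),\qquad F:=f(T_2),\qquad H:=FSD^{-1},\qquad \eps:=\|F\|\,\|D^{-1}\|,
\]
and, for \(i,j\in[m]\),
\[
E(i,j):=(M_2-\Gamma H^*)(i,:)\,(T_2-\lambda_j)H(:,j),\qquad
\alpha_i:=\|M_2(i,:)F\|+\|F\|^2\,\|\Gamma(i,:)D^{-1}\|.
\]
Note that \(E(i,j)=O(\alpha_i/|d_j|)\).

\begin{theorem}\label{t:eig}
Let \(X\) be admissible. There is \(\eps_0>0\) such that the following holds for every \(f\) with \(\eps\le\eps_0\). The Ritz values of \(T\) on \(\spn(f(T)X)\) are simple and can be labeled so that \(\theta_j=\lambda_j+O(\eps)\). The Ritz vectors \(x_j\) can be normalized by \(M(j,:)x_j=1\), and then
\begin{align}
\lambda_j-\theta_j&=E(j,j)+O(\eps\alpha_j/|d_j|),\label{e:val}\\
M(i,:)x_j&=\frac{E(i,j)}{\lambda_i-\lambda_j}+O(\eps\alpha_i/|d_j|),\qquad i\in[m]\setminus\{j\},\label{e:want}\\
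x_j^{(2)}&=F\bigl(S(:,j)+\zeta_j\bigr)/d_j,\qquad\|\zeta_j\|=O(\eps).\label{e:unwant}
\end{align}
The number \(\eps_0\) and the implied constants depend only on \(T\) and \(S\), and not on \(f\).
\end{theorem}

For the next result, let \(\sigma\) be the spectral radius of \(T_2\), and assume
\begin{equation}\label{e:gap}
f(z)=z^k,\qquad|\lambda_1|\ge\dots\ge|\lambda_m|>\sigma>0 .
\end{equation}
For a row vector \(u\), put \(\varrho(u):=\lim_k\|uT_2^k\|^{1/k}\). By the Jordan form, this is the largest modulus of an eigenvalue of \(T_2\) whose spectral projector does not annihilate \(u\), with \(\varrho(0)=0\). For \(i\le m\), define
\[
\ell_i:=\max\{l\le m:M(i,l)\ne0\}\ge i,\qquad
\nu_i:=\max\Bigl\{\varrho(M_2(i,:)),\ \frac{\sigma^2}{|\lambda_{\ell_i}|}\Bigr\}.
\]
Thus \(\sigma^2/|\lambda_i|\le\nu_i\le\sigma\). For \(i>m\), put \(\nu_i:=\lim_k\|T_2^k(i,:)\|^{1/k}\).

\begin{theorem}\label{t:eigrate}
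Assume \eqref{e:gap}. For Lebesgue almost every \(X\in\F^{n\times m}\) and all \(j\in[m]\), as \(k\to\infty\),
\begin{align*}
|\theta_j-\lambda_j|^{1/k}&\to\nu_j/|\lambda_j|,\\
|M(i,:)x_j|^{1/k}&\to\nu_i/|\lambda_j|,\qquad i\in[m]\setminus\{j\},\\
|x_j(i)|^{1/k}&\to\nu_i/|\lambda_j|,\qquad i>m.
\end{align*}
For every admissible \(X\), the right-hand sides bound the upper limits.
\end{theorem}

The spectral setting of \cite{zhao}, without normality, is
\begin{equation}\label{e:distinct}
f(z)=z^k,\qquad T\text{ upper triangular},\quad\lambda_i=T(i,i),\qquad|\lambda_1|>\dots>|\lambda_n|>0.
\end{equation}
In this case \(T=W\Lambda W^{-1}\), with \(\Lambda\) diagonal and \(W\) unit upper triangular, and \(M=W^{-1}(1:m,:)\). Put
\begin{gather*}
\Sigma:=(W^{-1}X)(m+1:n,:)(MX)^{-1},\qquad h_{rj}:=\Sigma(r,j)(\lambda_r/\lambda_j)^k\quad(r>m),\\
r_i:=\min\{r>m:M(i,r)\ne0\}.
\end{gather*}
Terms involving an index that does not exist are omitted.

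\begin{corollary}\label{c:eig}
Assume \eqref{e:distinct}, and let \(X\) be admissible. For \(i,j\in[m]\), we have \(\nu_i=\max\{|\lambda_{r_i}|,|\lambda_{m+1}^2/\lambda_{\ell_i}|\}\) and
\begin{align*}
(\lambda_i-\theta_j)M(i,:)x_j={}&M(i,r_i)(\lambda_{r_i}-\lambda_j)h_{r_ij}\\
&+M(i,\ell_i)(\lambda_j-\lambda_{m+1})\overline{h_{m+1,\ell_i}}\,h_{m+1,j}+o\bigl(|\nu_i/\lambda_j|^k\bigr).
\end{align*}
For \(r>m\), we have \(W^{-1}(r,:)x_j=h_{rj}+o(|\lambda_r/\lambda_j|^k)\).
\end{corollary}

If \(\Sigma\) has no zero entry and the two candidates for \(\nu_i\) differ, one of the two terms dominates and has a nonzero coefficient. For diagonal \(T\), the first term is absent and \(\ell_i=i\), which gives Zhao's formula. For generic \(T\), we have \(r_i=m+1\) and \(\nu_i=|\lambda_{m+1}|\).

\begin{corollary}\label{c:crit}
Assume \eqref{e:distinct}. Then \(\nu_i=|\lambda_{m+1}^2/\lambda_i|\) for all \(i\in[m]\) if and only if
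\[
T(i,r)=0\quad\text{whenever}\quad i\le m,\quad i<r,\quad|\lambda_i\lambda_r|>|\lambda_{m+1}|^2 .
\]
\end{corollary}

\subsection{The Ritz equations}

The map \(x\mapsto(Mx,x^{(2)})\) is invertible and transforms \(T\) into \(\diag(\Lambda_1,T_2)\). Therefore
\[
\mathcal S:=\spn(f(T)X)=\{x:x^{(2)}=HMx\},\qquad\dim\mathcal S=m .
\]
So \(\mathcal S^\perp\) consists of the vectors \(y=(0,v)-M^*H^*v\). For these, \(y^{(1)}=-M_1^*H^*v\) and \(y^{(2)}=(I-M_2^*H^*)v\). Since \(\|H\|\le\|S\|\eps\), it follows for small \(\eps\) that
\[
y\in\mathcal S^\perp\iff My=Ky^{(2)},\qquad K:=M_2-\Gamma H^*(I-M_2^*H^*)^{-1}.
\]
The identity \(B(I-CB)^{-1}=(I-BC)^{-1}B\) gives
\[
H^*(I-M_2^*H^*)^{-1}=D^{-*}\bigl(I-S^*F^*M_2^*D^{-*}\bigr)^{-1}S^*F^*.
\]
The middle factor is \(I+O(\eps)\). Hence, for each \(i\in[m]\),
\begin{equation}\label{e:K}
K(i,:)F=(M_2-\Gamma H^*)(i,:)F+O(\eps\alpha_i),\qquad \|K(i,:)F\|=O(\alpha_i),\qquad\alpha_i=O(\|F\|).
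\end{equation}

Parametrize \(x\in\mathcal S\) by \(Mx=Dc\) and \(x^{(2)}=FSc\). The Ritz condition \((T-\theta)x\in\mathcal S^\perp\) becomes
\begin{equation}\label{e:ritz}
(\Lambda_1-\theta)Dc=KF(T_2-\theta)Sc ,
\end{equation}
because \(F\) commutes with \(T_2\).

\subsection{Proof of Theorem~\ref{t:eig}}

Put \(\Omega:=D^{-1}KF\), which is \(O(\eps)\). Equation \eqref{e:ritz} says that \((\theta,c)\) is an eigenpair of
\[
(I-\Omega S)^{-1}(\Lambda_1-\Omega T_2S)=\Lambda_1+O(\eps).
\]
The eigenvalues of the fixed matrix \(\Lambda_1\) are simple, so its eigenpairs depend smoothly on a small perturbation and remain in \(\F\). We obtain \(m\) solutions
\[
\theta_j=\lambda_j+O(\eps),\qquad c_j=e_j+O(\eps),\qquad c_j(j)=1 .
\]
Let \(x_j\) correspond to \(c=c_j/d_j\). Then \(M(j,:)x_j=1\), and \eqref{e:unwant} holds. By \eqref{e:K}, row \(i\) of \eqref{e:ritz} reads
\begin{equation}\label{e:row}
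(\lambda_i-\theta_j)M(i,:)x_j=K(i,:)F(T_2-\theta_j)Sc_j/d_j=E(i,j)+O(\eps\alpha_i/|d_j|).
\end{equation}
For \(i=j\) this is \eqref{e:val}. For \(i\ne j\), divide by \(\lambda_i-\theta_j=\lambda_i-\lambda_j+O(\eps)\) to obtain \eqref{e:want}. \qed

\subsection{Proof of Theorem~\ref{t:eigrate}}

Since \(M_1\) is unit upper triangular, \(\Gamma(i,l)=0\) for \(l>\ell_i\), and \(\Gamma(i,\ell_i)=M(i,\ell_i)\ne0\). Therefore
\[
\alpha_i^{1/k}\to\nu_i,\qquad\eps^{1/k}\to\sigma/|\lambda_m|<1 .
\]
Theorem~\ref{t:eig} now gives the upper bounds. It also shows that each error term has a strictly smaller rate than the one claimed. (If \(\nu_i=0\) for some \(i>m\), that entry is eventually zero.) It remains to bound the leading terms from below.

\begin{lemma}\label{l:small}
Let \(\pi_k\) be complex-valued polynomials of degree at most \(4\) in the real coordinates of \(S\), and let \(\|\pi_k\|\) be the norm of the coefficient vector. If \(\liminf\|\pi_k\|^{1/k}\ge\gamma>0\), then \(\liminf|\pi_k(S)|^{1/k}\ge\gamma\) for almost every \(X\).
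\end{lemma}
\begin{proof}
See Appendix~\ref{a:small}.
\end{proof}

To bound \(\|\pi_k\|\) from below, we may discard any set of monomials and evaluate the remaining polynomial on a fixed bounded set.

Write \(s_l:=S(:,l)\). For \(i>m\), the leading term is \(F(i,:)s_j/d_j\), and the lemma applies directly. For \(i\le m\),
\[
d_jE(i,j)=M_2(i,:)F(T_2-\lambda_j)s_j-\sum_{l\le\ell_i}\frac{\Gamma(i,l)}{\overline{d_l}}\,s_l^*B_ks_j,\qquad B_k:=F^*(T_2-\lambda_j)F .
\]
Different terms on the right involve different monomials. Since \(T_2-\lambda_j\) is invertible, the coefficient norm of the linear term has rate \(\varrho(M_2(i,:))\).

For the term \(l=\ell_i\), take a unit eigenvector \(v\in\mathbb C^{n-m}\) of \(T_2\) whose eigenvalue \(\lambda_*\) has modulus \(\sigma\). Then
\[
v^*B_kv=\sigma^{2k}(\lambda_*-\lambda_j).
\]
If \(\F=\mathbb C\), evaluate at \(s_l=s_j=v\). If \(\F=\mathbb R\), the values of \(s^*B_ks\) at \(s=\operatorname{Re}v\) and \(s=\operatorname{Im}v\) add up to \(\sigma^{2k}(\operatorname{Re}\lambda_*-\lambda_j)\). The factor after \(\sigma^{2k}\) is nonzero in both cases, since \(|\lambda_j|>\sigma\). So this term has coefficient norm at least a constant times \((\sigma^2/|\lambda_{\ell_i}|)^k\).

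Lemma~\ref{l:small} thus applies to \(E(i,j)\) with \(\gamma=\nu_i/|\lambda_j|\). \qed

\subsection{Proofs of the corollaries}

Put \(W_2:=W(m+1:n,m+1:n)\). Then \(S=W_2\Sigma\) and \(H=W_2[h_{rj}]\). By triangularity,
\begin{equation}\label{e:H}
\begin{aligned}
H(r,j)&=h_{rj}+o(|\lambda_r/\lambda_j|^k),\\
\bigl((T_2-\lambda_j)H\bigr)(r,j)&=(\lambda_r-\lambda_j)h_{rj}+o(|\lambda_r/\lambda_j|^k).
\end{aligned}
\end{equation}
Similarly, \(\|M_2(i,:)F\|\) has exact order \(|\lambda_{r_i}|^k\), or vanishes if \(r_i\) does not exist. This gives the value of \(\nu_i\), and \(\alpha_i=O(\nu_i^k)\).

In \(E(i,j)\), the leading order of the sum involving \(M_2\) comes from the index \(r_i\). That of the sum involving \(\Gamma H^*\) comes from column \(\ell_i\) and row \(m+1\) of \(H\). Now \eqref{e:row} gives the first formula of Corollary~\ref{c:eig}. Multiplying \eqref{e:unwant} by \(W_2^{-1}\) gives the second.

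For Corollary~\ref{c:crit}, the equality \(\nu_i=|\lambda_{m+1}^2/\lambda_i|\) means that \(\ell_i=i\) and \(|\lambda_i\lambda_{r_i}|\le|\lambda_{m+1}|^2\). We have \(\ell_i=i\) for all \(i\) exactly when \(T_1\) is diagonal, which is the stated condition for \(r\le m\). In that case, \eqref{e:M} shows that \(r_i\) is the position of the first nonzero entry of \(T_{12}(i,:)\). This gives the condition for \(r>m\). \qed

\section{Subspace iteration with the Rayleigh--Ritz procedure II}\label{s:schur}

We turn to the Schur Ritz vectors, keeping the notation of Section~\ref{s:eig}. They are the columns of \(Z\) in the QR factorization \([x_1,\dots,x_m]=ZR\), where \(R\) has positive diagonal. Other choices with the same order of Ritz values differ only by unimodular factors.

Let \(G_i(z)\) be row \(i\) of \((z-T_1)^{-1}\), and let \(\Phi_i(z):=G_i(z)T_{12}\). Denote their entries by \(G_{il}(z)\) and \(\Phi_{ir}(z)\). By \eqref{e:M},
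\begin{equation}\label{e:res}
G_i(z)=\sum_{p=i}^m\frac{W_1(i,p)}{z-\lambda_p}M_1(p,:),\qquad
\Phi_i(z)=\sum_{p=i}^m\frac{W_1(i,p)}{z-\lambda_p}M_2(p,:)(\lambda_p-T_2).
\end{equation}
Both are finite at \(z=\lambda_l\) for \(l<i\). For \(l\in[m]\) and \(i>l\), define
\[
\Xi(i,l):=\begin{cases}\bigl[\Phi_i(\lambda_l)+G_i(\lambda_l)M_1^*H^*(T_2-\lambda_l)\bigr]H(:,l),&i\le m,\\ H(i,l),&i>m.\end{cases}
\]
Let \(N\in\F^{n\times m}\) be strictly lower triangular, with \(N(i,j):=\sum_{l\le j}\Xi(i,l)M_1(l,j)\) for \(i>j\). Finally, put
\[
\eta_j:=\frac{\|F\|}{|d_j|},\qquad
\beta_i:=\sum_{p=i}^m|W_1(i,p)|\,\alpha_p\quad(i\le m),\qquad\beta_i:=\|F(i,:)\|\quad(i>m).
\]

\begin{theorem}\label{t:schur}
Let \(X\) be admissible. There is \(\eps_0>0\) such that, for every \(f\) with \(|d_1|\ge\dots\ge|d_m|>0\) and \(\eps\le\eps_0\), and every \(j\in[m]\),
\begin{align}
Z(i,j)&=N(i,j)+O(\eps\beta_i/|d_j|),&&j<i\le n,\label{e:low}\\
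\overline{Z(j,i)}&=-N(i,j)-(N^*N)(i,j)+O(\eps\beta_i/|d_j|),&&j<i\le m,\label{e:up}\\
1-|Z(j,j)|&=\tfrac12\bigl(\|N(:,j)\|^2+\|N(j,:)\|^2\bigr)+O(\eps\eta_j^2).\label{e:diag}
\end{align}
The leading terms in \eqref{e:low} and \eqref{e:up} are \(O(\beta_i/|d_j|)\). The number \(\eps_0\) and all implied constants depend only on \(T\) and \(S\).
\end{theorem}

Under \eqref{e:gap}, write \(Z_k\) for \(Z\) and define
\[
\mu_i:=\max\{\nu_p:W_1(i,p)\ne0\}\quad(i\le m),\qquad\mu_i:=\nu_i\quad(i>m).
\]

\begin{theorem}\label{t:schurrate}
Assume \eqref{e:gap}. There are finite sets \(\mathcal E_i\subset\mathbb C\), depending only on \(m\) and \(T(i:n,i:n)\) and empty for \(i>m\), with the following property. For almost every \(X\in\F^{n\times m}\) and all \((i,j)\in[n]\times[m]\) with \(i\ne j\),
\[
|Z_k(i,j)|^{1/k}\to\frac{\mu_{\max\{i,j\}}}{|\lambda_{\min\{i,j\}}|}\quad\text{if }\lambda_{\min\{i,j\}}\notin\mathcal E_{\max\{i,j\}}.
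\]
Also \((1-|Z_k(j,j)|)^{1/k}\to\sigma^2/|\lambda_j|^2\) for almost every \(X\) and all \(j\in[m]\). For every admissible \(X\), and with no exclusion, the right-hand sides bound the upper limits.
\end{theorem}

So, under \eqref{e:distinct}, the Rayleigh--Ritz procedure replaces the numerator \(|\lambda_i|\) in the rates of Algorithm~1 by \(\mu_i\). For \(i\le m\), this number lies between \(|\lambda_{m+1}^2/\lambda_i|\) and \(|\lambda_{m+1}|\). All of these \(\mu_i\) take the smallest value exactly under the condition of Corollary~\ref{c:crit}, because \(\mu_i\ge\nu_i\), with equality when \(T_1\) is diagonal.

To state the coefficients, put
\begin{gather*}
\hat\ell_i:=\max\{l:G_{il}\not\equiv0\},\qquad\hat r_i:=\min\{r:\Phi_{ir}\not\equiv0\},\\
\kappa_{ij}:=1+\sum_{p=i+1}^m\overline{\Phi_{p,m+1}(\lambda_i)}\,\Phi_{p,m+1}(\lambda_j)\qquad(j\le i\le m).
\end{gather*}

\begin{corollary}\label{c:schur}
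Assume \eqref{e:distinct}, and let \(X\) be admissible. For \(j<i\le m\), put
\[
\chi_{ij}:=\Phi_{i\hat r_i}(\lambda_j)\,h_{\hat r_ij}+G_{i\hat\ell_i}(\lambda_j)(\lambda_{m+1}-\lambda_j)\,\overline{h_{m+1,\hat\ell_i}}\,h_{m+1,j}.
\]
Then \(\mu_i=\max\{|\lambda_{\hat r_i}|,|\lambda_{m+1}^2/\lambda_{\hat\ell_i}|\}\), and
\begin{align*}
Z_k(i,j)&=\chi_{ij}+o(|\mu_i/\lambda_j|^k),\\
\overline{Z_k(j,i)}&=-\chi_{ij}-\kappa_{ij}\,\overline{h_{m+1,i}}\,h_{m+1,j}+o(|\mu_i/\lambda_j|^k).
\end{align*}
For \(j\le m<r\),
\begin{align*}
Z_k(r,j)&=h_{rj}+o(|\lambda_r/\lambda_j|^k),\\
1-|Z_k(j,j)|&=\tfrac12\kappa_{jj}|h_{m+1,j}|^2+o(|\lambda_{m+1}/\lambda_j|^{2k}).
\end{align*}
\end{corollary}

For diagonal \(T\), we have \(\Phi_i\equiv0\), \(\hat\ell_i=i\), \(G_{ii}(z)=1/(z-\lambda_i)\) and \(\kappa_{ij}=1\), and these are Zhao's formulas. One off-diagonal entry can change the rate. For \(m=2\) and \(T=\diag(4,2,1)+t\,e_2e_3^*\), we get
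\[
Z_k(2,1)=\tfrac t2\,\Sigma(3,1)\,4^{-k}+o(4^{-k}),
\]
whereas this entry is \(O(8^{-k})\) when \(t=0\).

The sets \(\mathcal E_i\) cannot be dropped. Assume \eqref{e:distinct} with \(n=4\), \(m=3\), and
\[
T(2,4)(\lambda_1-\lambda_3)=-T(2,3)T(3,4)\ne0.
\]
Then \(\Phi_{2,4}\not\equiv0\), so \(\mu_2=|\lambda_4|\). But \(\Phi_{2,4}(\lambda_1)=0\), so \eqref{e:low} gives \(Z_k(2,1)=O(\eps|\lambda_4/\lambda_1|^k)\), which is a strictly faster rate.

\subsection{The Ritz vectors in Schur coordinates}

We begin the proof of Theorem~\ref{t:schur}. Note that \(\eta_1\le\dots\le\eta_m=\eps\) and \(\beta_i=O(\|F\|)\). Since \(\Gamma(i,i)\ge1\), we also have
\begin{equation}\label{e:beta}
\eta_i\eta_j\le\alpha_i/|d_j|\le\beta_i/|d_j|,\qquad i,j\in[m].
\end{equation}
We claim that, for \(i>l\),
\begin{equation}\label{e:xi}
x_l(i)=\Xi(i,l)+O(\eps\beta_i/|d_l|),\qquad\Xi(i,l)=O(\beta_i/|d_l|).
\end{equation}
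For \(i>m\), this follows from \eqref{e:unwant}. For \(i\le m\), we use \(x_l^{(1)}=W_1(Mx_l-M_2x_l^{(2)})\), whose row \(i\) involves only indices \(p\ge i>l\). By \eqref{e:want} and \eqref{e:unwant}, entry \(p\) of \(Mx_l-M_2x_l^{(2)}\) equals, up to \(O(\eps\alpha_p/|d_l|)\),
\[
\frac{E(p,l)}{\lambda_p-\lambda_l}-M_2(p,:)H(:,l)
=\frac{M_1(p,:)}{\lambda_l-\lambda_p}\bigl[T_{12}+M_1^*H^*(T_2-\lambda_l)\bigr]H(:,l).
\]
The equality uses \eqref{e:M}, and the left side is \(O(\alpha_p/|d_l|)\). Multiplying by \(W_1(i,p)\) and summing proves \eqref{e:xi}, by \eqref{e:res}.

\subsection{The entries below the diagonal}

Theorem~\ref{t:eig} gives \(Mx_l=e_l+O(\eta_l)\) and \(x_l^{(2)}=O(\eta_l)\). Hence
\[
[x_1,\dots,x_j]=\begin{bmatrix}W_1(:,1:j)\\0\end{bmatrix}+O(\eta_j).
\]
The QR factorization with positive diagonal is smooth near a matrix of full column rank. Applying this for each \(j\), we obtain
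\begin{equation}\label{e:col}
Z(:,j)=e_j+O(\eta_j),\qquad R^{-1}=M_1+O(\eps).
\end{equation}
Now \(Z(i,j)=\sum_{l\le j}x_l(i)R^{-1}(l,j)\), and \(|d_l|\ge|d_j|\) for \(l\le j\). So \eqref{e:xi} gives \eqref{e:low}, together with \(N(i,j)=O(\beta_i/|d_j|)=O(\eta_j)\).

\subsection{The entries on and above the diagonal}

As in \cite{zhao}, we recover these entries from orthogonality. Fix \(i\le m\) and put \(u:=Z(1:i-1,i)\). For \(j<i\),
\[
0=\sum_{p<i}\overline{Z(p,i)}Z(p,j)+\overline{Z(i,i)}Z(i,j)+\sum_{p>i}\overline{Z(p,i)}Z(p,j).
\]
By \eqref{e:col}, the first sum is \(\overline{u(j)}+O(\eta_j\|u\|)\). The middle term is \(N(i,j)+O(\eps\beta_i/|d_j|)\). By \eqref{e:low}, the last sum is \((N^*N)(i,j)+O(\eps\eta_i\eta_j)\), and \((N^*N)(i,j)=O(\eta_i\eta_j)\). Using \eqref{e:beta}, we get
\[
\overline{u(j)}=-N(i,j)-(N^*N)(i,j)+O(\eps\beta_i/|d_j|)+O(\eta_j\|u\|).
\]
It follows that \(\|u\|=O(\beta_i/|d_m|)+O(\eps\|u\|)\), so \(\|u\|=O(\beta_i/|d_m|)\) for small \(\eps\). Then \(\eta_j\|u\|=O(\eps\beta_i/|d_j|)\), which proves \eqref{e:up}.

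In particular, \(Z(p,j)=N(p,j)+O(\eps\eta_j)\) for \(p>j\), and \(\overline{Z(p,j)}=-N(j,p)+O(\eps\eta_j)\) for \(p<j\). All of these terms are \(O(\eta_j)\). Substituting them into
\[
1-|Z(j,j)|=\frac{\sum_{p\ne j}|Z(p,j)|^2}{1+|Z(j,j)|}
\]
gives \eqref{e:diag}. \qed

\subsection{Proof of Theorem~\ref{t:schurrate}}

Since \(\beta_i^{1/k}\to\mu_i\), Theorem~\ref{t:schur} gives the upper bounds. The leading terms in \eqref{e:low} and \eqref{e:up} are polynomials of degree at most \(4\) in the real coordinates of \(S\). As before, it suffices to bound their coefficient norms from below and apply Lemma~\ref{l:small}.

For \(i>m\), the part of \(N(i,j)\) linear in \(s_j\) is \(F(i,:)s_j/d_j\), which settles these entries. The diagonal entries follow, because \(\max_{i>m}\mu_i=\sigma\).

Now let \(j<i\le m\), and write \(\ell:=\hat\ell_i\ge i\). By uniqueness of the partial fraction expansion \eqref{e:res}, \(\ell=\max\{\ell_p:W_1(i,p)\ne0\}\). One of the following two cases therefore occurs.

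\textbf{Case 1: \(\mu_i=\varrho(M_2(p,:))\) for some \(p\) with \(W_1(i,p)\ne0\).} Choose an eigenvalue of \(T_2\) of modulus \(\mu_i\) whose spectral projector \(\Pi\) satisfies \(M_2(p,:)\Pi\ne0\). The rational vector function \(\Phi_i(z)\Pi\) has a nonzero residue at \(\lambda_p\). Let \(\mathcal E_i\) be its finite set of zeros.

In both \(N(i,j)\) and \(N(i,j)+(N^*N)(i,j)\), the part linear in \(s_j\) is \(\Phi_i(\lambda_j)Fs_j/d_j\). If \(\lambda_j\notin\mathcal E_i\), then \(\varrho(\Phi_i(\lambda_j))\ge\mu_i\), as required.

\textbf{Case 2: otherwise, \(\mu_i=\sigma^2/|\lambda_\ell|\).} The row \(G_i(z)M_1^*\) vanishes beyond position \(\ell\), and its entry in position \(\ell\) is \(G_{i\ell}(z)\). Since \(j<\ell\), the part of \(N(i,j)\) bilinear in \((s_\ell,s_j)\) is
\[
\frac{s_\ell^*F^*\Psi(\lambda_j)Fs_j}{\overline{d_\ell}\,d_j},\qquad\Psi(z):=G_{i\ell}(z)(T_2-z).
\]
The linear part of \(N(:,l)\) involves only \(s_1,\dots,s_l\). So the corresponding part of \(N(i,j)+(N^*N)(i,j)\) has the same form, with \(\Psi\) replaced by
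\[
\Psi'(z):=\begin{cases}\Psi(z),&\ell>i,\\ \Psi(z)+I+\sum_{p=i+1}^m\Phi_p(\lambda_i)^*\Phi_p(z),&\ell=i.\end{cases}
\]
Fix a unit eigenvector \(v\) of \(T_2\) with eigenvalue \(\lambda_*\), \(|\lambda_*|=\sigma\). The rational function \(v^*\Psi(z)v=G_{i\ell}(z)(\lambda_*-z)\) is not identically zero. Neither is \(v^*\Psi'(z)v\): when \(\ell=i\), its residue at \(\lambda_i\) is \(\lambda_*-\lambda_i\ne0\). Let \(\mathcal E_i\) be the set of zeros of these two functions. We have
\[
\|F^*\Psi(\lambda_j)F\|\ge\sigma^{2k}\,|v^*\Psi(\lambda_j)v|,
\]
and likewise for \(\Psi'\). This holds also for \(\F=\mathbb R\), since a real matrix has the same norm over \(\mathbb R\) and \(\mathbb C\). For \(\lambda_j\notin\mathcal E_i\), both coefficient norms are thus at least a constant times \(|\mu_i/\lambda_j|^k\).

In both cases, the construction of \(\mathcal E_i\) uses only \(T(i:n,i:n)\) and \(m\). \qed

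\subsection{Proof of Corollary~\ref{c:schur}}

The first nonzero entry of \(M_2(p,:)(\lambda_p-T_2)\) is in position \(r_p\). So \eqref{e:res} gives \(\hat r_i=\min\{r_p:W_1(i,p)\ne0\}\). With the analogous description of \(\hat\ell_i\) above, this yields the value of \(\mu_i\). Also \(\beta_i=O(\mu_i^k)\), where \(\mu_i=|\lambda_i|\) for \(i>m\).

Since the moduli are distinct, the terms \(\Xi(i,l)\) with \(l<j\) are \(o(|\mu_i/\lambda_j|^k)\). By \eqref{e:H} and the description of \(G_i(z)M_1^*\) in Case~2, we get
\[
N(i,j)=\chi_{ij}+o(|\mu_i/\lambda_j|^k)\quad(j<i\le m),\qquad N(r,j)=h_{rj}+o(|\lambda_r/\lambda_j|^k)\quad(r>m).
\]
More coarsely, \(N(p,j)=\Phi_{p,m+1}(\lambda_j)h_{m+1,j}+o(|\lambda_{m+1}/\lambda_j|^k)\) for \(j<p\le m\). Therefore, for \(j\le i\le m\),
\[
(N^*N)(i,j)=\kappa_{ij}\,\overline{h_{m+1,i}}\,h_{m+1,j}+o\bigl(|\lambda_{m+1}^2/(\lambda_i\lambda_j)|^k\bigr).
\]
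Finally, \(\|N(j,:)\|=o(|\lambda_{m+1}/\lambda_j|^k)\) and \(|\lambda_{m+1}^2/\lambda_i|\le\mu_i\). Substituting into Theorem~\ref{t:schur} completes the proof. \qed

\section{Conclusion}\label{s:concl}

Without the Rayleigh--Ritz procedure, the element-wise theory extends to the defective matrices in \eqref{e:class}. Inside a Jordan block the decay is \(k^{-|i-j|}\), and between blocks the usual geometric rate acquires an explicit power of \(k\).

With the Rayleigh--Ritz procedure and simple, strictly dominant wanted eigenvalues, the rates for almost every initial block are determined by the left eigenvectors. They are \(\nu_i/|\lambda_j|\) for eigen Ritz vectors and, outside the finite exceptional sets, \(\mu_{\max\{i,j\}}/|\lambda_{\min\{i,j\}}|\) for Schur Ritz vectors. The rates of the normal case are the fastest that this scale allows.

We have not treated the Rayleigh--Ritz procedure for multiple wanted eigenvalues. At the exceptional values, we prove only an upper bound on the rate.

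\appendix

\section{Proof of Lemma~\ref{l:minors}}\label{a:minors}

Put \(\mathcal D:=\diag(\tau_i)\), \(\tilde J:=\mathcal DJ\mathcal D^{-1}\) and \(\tilde X:=\mathcal DW^{-1}X\), so that \(T^kX=W\mathcal D^{-1}\tilde J^k\tilde X\). Each block of \(\tilde J\) has the form \(\lambda(I+N_0)\), where \(N_0\) is strictly upper triangular with ones on its superdiagonal. With \(1/t!:=0\) for \(t<0\), the binomial theorem gives
\[
\tilde J^k(i,i')=\lambda_i^k\,k^{i'-i}\Bigl(\frac1{(i'-i)!}+O(1/k)\Bigr),\qquad i\sim i'.
\]

Expand \(\det(\tilde J^k\tilde X)(I,1:|I|)\) by the Cauchy--Binet formula. Only sets \(I'\) with the same block counts as \(I\) contribute. The power of \(k\) attached to \(I'\) is \(\sum_{i'\in I'}i'-\sum_{i\in I}i\). It is largest for a unique set \(I^\downarrow\), which occupies the last positions of each block.

Consider a block containing \(p\) elements of \(I\). Its contribution to this largest power is \(\sum b_i-\binom p2\), summed over these elements. Its coefficient is the determinant of \([1/(b_i-t)!]\), with columns \(t=p-1,\dots,0\). Since \(b_i!/(b_i-t)!\) is a monic polynomial of degree \(t\) in \(b_i\), the Vandermonde formula gives
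\[
\det\Bigl[\frac1{(b_i-t)!}\Bigr]=\prod_i\frac1{b_i!}\prod_{i<i'}(i'-i).
\]
Passing from the rows \(I^\downarrow\) of \(\tilde X\) to the rows \(I^\uparrow\) of \(\hat X=P\tilde X\) gives the sign \((-1)^{\binom p2}\) for this block. This proves the formula of the lemma for the matrix \(\mathcal D^{-1}\tilde J^k\tilde X\).

It remains to multiply by \(W\) and apply Cauchy--Binet again. The minor \(\det W(I,I')\) vanishes unless each element of \(I'\) is at least the element of \(I\) of the same rank. If \(I'\) has the same block counts as \(I\), the minor is \(1\) for \(I'=I\) and \(0\) otherwise, since the diagonal blocks of \(W\) are identities. For the remaining sets, \(\prod_{i\in I'}|\lambda_i|<\prod_{i\in I}|\lambda_i|\), so \(\omega(I')/\omega(I)\) is exponentially small. \qed

\section{Proof of Lemma~\ref{l:small}}\label{a:small}

We use the Remez inequality of Brudnyi and Ganzburg \cite{bg}. If \(\mathcal B\subset\mathbb R^d\) is a convex body, \(\mathcal A\subset\mathcal B\) has positive measure \(|\mathcal A|\), and \(\pi\) is a real polynomial of degree at most \(q\), then
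\[
\sup_{\mathcal B}|\pi|\le\bigl(4d\,|\mathcal B|/|\mathcal A|\bigr)^q\sup_{\mathcal A}|\pi| .
\]
Fix a ball \(\mathcal B\), and for large \(k\) put \(\mathcal A_k:=\{S\in\mathcal B:|\pi_k(S)|\le k^{-8}\|\pi_k\|\}\). Apply the inequality, with \(q=4\), to whichever of \(\operatorname{Re}\pi_k\) and \(\operatorname{Im}\pi_k\) has the larger coefficient norm. All norms on polynomials of degree at most \(4\) are equivalent, so \(|\mathcal A_k|=O(k^{-2})\). By the Borel--Cantelli lemma, almost every \(S\) satisfies \(|\pi_k(S)|>k^{-8}\|\pi_k\|\) for all large \(k\).

Finally, \(X\mapsto(MX,X(m+1:n,:))\) is a linear bijection, and \(MX\) is invertible almost everywhere. For fixed invertible \(MX\), the map \(X(m+1:n,:)\mapsto S\) is also a linear bijection. By Fubini's theorem, a null set of matrices \(S\) corresponds to a null set of matrices \(X\). \qed

\end{document}
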